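\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\mres}{\mathbin{\llcorner}}
\newcommand{\Ha}{\mathcal{H}^1}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ws}{\stackrel{*}{\rightharpoonup}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cu}{\mathcal{C}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Ec}{\mathcal{E}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dive}{div}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{An elementary proof of the equivalence of\\ branched transport and urban planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

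\begin{document}
\maketitle

\begin{abstract}
Branched transport minimizes a concave cost over mass fluxes. Urban planning minimizes the sum of a travel cost and a maintenance cost over street networks. Lohmann, Schmitzer and Wirth proved that the two problems are equivalent for every concave transportation cost. We give a short proof of their theorem in its full generality, using only the definitions and textbook measure theory. The main simplification is to pass to finitely many commuters before any path is chosen. After this step one needs neither shortest paths for the urban metric, nor a Beckmann formula, nor any structure theory of mass fluxes.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Branched transport and urban planning are two variational descriptions of transportation networks. They are treated in the monographs \cite{BCM09} and \cite{BPSS09}, respectively.

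In \emph{branched transport} \cite{Xia03,MSM03} it costs $\tau(m)$ to move mass $m$ over a unit distance. Since $\tau$ is concave, particles gain from travelling together, and a network appears as the set on which they do so.

In \emph{urban planning} \cite{BB05} the network itself is the unknown. Each commuter pays for an individual trip, which is cheaper on good streets, and the planner pays for keeping the streets in shape.

Brancolini and Wirth \cite{BW16} identified the classical urban planning problem with branched transport for one piecewise affine $\tau$. Lohmann, Schmitzer and Wirth \cite{LSW22a} then allowed streets of variable quality and obtained the equivalence for all concave $\tau$. We know of two proofs of their theorem. The original one first establishes a Beckmann formula for the travel cost. This involves a variant of Go\l\k{a}b's theorem, lower semi-continuity of the urban path length, existence, stability and measurable selection of shortest paths, and Smirnov's decomposition \cite{Smi94}. The formula is then combined with the integral representation of the relaxed branched transport cost and with the equivalence of its Eulerian and Lagrangian forms, both taken from \cite{BW18}. The second proof \cite{LSW22b} derives the Beckmann formula by convex duality and again uses the integral representation. It requires $\tau'(0)<\infty$, which excludes the classical costs $\tau(m)=m^\alpha$ with $\alpha<1$.

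The purpose of this article is a proof for all concave $\tau$ that uses none of these results. The cases $\tau'(0)<\infty$ and $\tau'(0)=\infty$, including costs with a jump at $0$, are covered by the same argument.

The rest of the introduction recalls the two models, states the theorem and lists the tools. Section~\ref{sec:W} approximates the travel cost by that of finitely many commuters on a finite graph. Section~\ref{sec:equiv} proves the equivalence.

\subsection{The branched transport model}

The definitions in this and the next subsection are those of \cite{LSW22a}. We fix probability measures $\mu_+,\mu_-$ on $\Cu=[-1,1]^n$ and a \textbf{transportation cost} $\tau$, that is, a non-decreasing concave function $\tau:[0,\infty)\to[0,\infty)$ with $\tau(0)=0$.

\begin{defin}[Polyhedral mass flux]
Let $\sigma_+,\sigma_-$ be finitely supported probability measures on $\R^n$. A \textbf{polyhedral mass flux} between them is a vector measure $\F=\sum_em_e\vec e\,\Ha\mres e$ with $\dive\F=\sigma_+-\sigma_-$. Here $e$ runs through finitely many non-overlapping oriented segments with unit directions $\vec e$ and weights $m_e\geq0$. Its cost is
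\[
J[\F]=\sum_e\tau(m_e)\Ha(e).
\]
\end{defin}

A finite sum over overlapping segments can be brought into this form by subdividing and merging. This does not increase $\sum_e\tau(m_e)\Ha(e)$, because $\tau$ is non-decreasing and subadditive.

\begin{defin}[Branched transport cost]\label{def:J}
The \textbf{branched transport cost} of an $\R^n$-valued Radon measure $\F$ is
\[
\Jc^{\tau,\mu_+,\mu_-}[\F]=\inf\Big\{\liminf_kJ[\F_k]\ \Big|\ \F_k\text{ polyhedral between }\mu^k_+\text{ and }\mu^k_-,\ \F_k\ws\F,\ \mu^k_\pm\ws\mu_\pm\Big\}.
\]
We call $\F$ \textbf{admissible} if it is supported in $\Cu$ and $\dive\F=\mu_+-\mu_-$.
\end{defin}

\subsection{The urban planning model}

The price of a street of given quality is obtained from $\tau$ by convex conjugation.

\begin{defin}[Maintenance cost, street network]
The \textbf{maintenance cost} and the \textbf{off-road friction} are
\[
\varepsilon(v)=\sup_{m\geq0}\,(\tau(m)-mv)\qquad\text{and}\qquad a=\inf\varepsilon^{-1}(0)=\sup_{m>0}\frac{\tau(m)}m=\tau'(0)\in[0,\infty].
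\]
A \textbf{street network} $(S,b)$ consists of a countably $1$-rectifiable Borel set $S\subset\Cu$ and a lower semi-continuous \textbf{friction coefficient} $b:S\to[0,\infty)$ with $b\leq a$. We always extend $b$ by the value $a$ outside $S$.
\end{defin}

For $a=\infty$ nothing is gained by permitting $b=\infty$ on $S$, since such points can be removed from $S$.

\begin{defin}[Urban metric, urban planning cost]\label{def:U}
The \textbf{urban metric} of $(S,b)$ and its \textbf{Wasserstein distance} are
\[
d(x,y)=\inf_\gamma\int_{\gamma([0,1])}b\dd\Ha\qquad\text{and}\qquad W_d(\mu_+,\mu_-)=\inf_\pi\int d\dd\pi,
\]
where $\gamma:[0,1]\to\R^n$ ranges over the Lipschitz paths from $x$ to $y$, and $\pi$ over the \textbf{transport plans}, the probability measures on $\Cu\times\Cu$ with marginals $\mu_+$ and $\mu_-$. The \textbf{urban planning cost} is
\[
\Uc^{\varepsilon,\mu_+,\mu_-}[S,b]=W_d(\mu_+,\mu_-)+\int_S\varepsilon(b)\dd\Ha.
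\]
\end{defin}

\subsection{Summary of results and relation to earlier work}

We prove the following statement, which is \cite[Thm.\,1.3.4]{LSW22a} together with the comparison of competitors and the existence of minimizers obtained there.

\begin{thm}[Branched transport as urban planning]\label{thm:main}
For every transportation cost $\tau$ and all probability measures $\mu_\pm$ on $\Cu$,
\[
\inf_\F\Jc^{\tau,\mu_+,\mu_-}[\F]=\inf_{S,b}\Uc^{\varepsilon,\mu_+,\mu_-}[S,b],
\]
where $\F$ is admissible and $(S,b)$ is a street network. Each competitor of finite cost for one problem yields a competitor of no larger cost for the other. If the common value is finite, both infima are attained.
\end{thm}

From now on we drop the superscripts of $\Jc$ and $\Uc$. The proof consists of two constructions.
\begin{itemize}
\item Given a street network, we sample finitely many commuters from a transport plan and give them almost shortest routes that form a finite graph. Straightening the edges produces a polyhedral mass flux, whose cost is bounded edge by edge with the Fenchel--Young inequality. Such fluxes are exactly what Definition~\ref{def:J} asks for.
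\item Given a sequence of polyhedral mass fluxes, we view each as a random path and pass to a limit. We then build streets along countably many independent samples of the limit path, with a quality determined by the traffic.
\end{itemize}

Several ingredients are borrowed. The use of the Fenchel--Young inequality, and the choice of the friction as the right derivative of $\tau$ at the local traffic, are from \cite{LSW22a}. Random paths are the irrigation patterns or traffic plans of \cite{MSM03,BCM05}. Lemma~\ref{lem:compact} is a variant of their compactness and semi-continuity argument, see also \cite{BCM09,Peg17,BW18}. Rerouting a path between its first and last meeting with another is a classical device, akin to the argument for the single path property in \cite[Ch.\,7]{BCM09}. The set of positive traffic is known to be rectifiable (\cite[Lem.\,6.3]{BCM05}, \cite[Prop.\,2.5]{Peg17}); the sampling of streets is a short substitute for this fact. Everything we use from these works is proved below. Our contribution is the first construction, and the observation that the two constructions together make any analysis of the limit flux or of shortest paths unnecessary.

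The other main result of \cite{LSW22a}, the Beckmann formula, plays no role in this proof. As it is of independent interest, Section~\ref{sec:Beck} derives it briefly from Smirnov's theorem. That subsection can be skipped.

\subsection{Notation and standard tools}\label{sec:tools}

We use the conventions $0\cdot\infty=0$ and $\inf\emptyset=\infty$, and the following notation and facts.
\begin{itemize}
\item $I=[0,1]$, and $P:\R^n\to\Cu$ is the nearest point projection, which is $1$-Lipschitz. A set is \emph{countably $1$-rectifiable} if it is a countable union of Lipschitz images of bounded subsets of $\R$.
\item $C(I;\Cu)$ carries the uniform metric. On it the Lipschitz constant $\Lip$ is lower semi-continuous, and the sets $\{\Lip\leq R\}$ are compact by the Arzel\`a--Ascoli theorem. A \emph{path} is an element of $\Gamma=\{\Lip<\infty\}$, and $\Gamma^{xy}$ is the set of paths from $x$ to $y$. We also write $\gamma$ for the image $\gamma(I)$.
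\item An \emph{arc} is an injective path. The image of a path from $x$ to $y\neq x$ contains an arc from $x$ to $y$ \cite[\S\,3.1]{Fal86}.
\item For a path $\gamma$ and a Borel function $f:\Cu\to[0,\infty]$ the \emph{area formula} \cite[3.2.5]{Fed69} gives
\begin{equation}\label{eq:area}
\int_If(\gamma)|\dot\gamma|\dd t=\int f(z)\,\#\gamma^{-1}(z)\dd\Ha(z)\geq\int_\gamma f\dd\Ha,
\end{equation}
with equality for arcs.
\item On a Polish space, weak convergence of probability measures is metrizable. The empirical measures of independent samples from a law converge weakly to that law almost surely (Varadarajan). A tight sequence of laws has a weakly convergent subsequence (Prokhorov). A weakly convergent sequence of laws can be realized by almost surely convergent random variables (Skorokhod). See \cite[Ch.\,11]{Dud02}. For probability measures on $\R^n$ with a probability measure as limit, weak and weak-$*$ convergence agree.
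\item The \emph{cost per particle} is $r(m)=\tau(m)/m$ for $m>0$ and $r(0)=a$. By concavity $r:[0,1]\to[\tau(1),\infty]$ is non-increasing and continuous, and $\tau(1)>0$ unless $\tau\equiv0$.
\item The \emph{right derivative} $\tau'_+$ is finite, non-increasing and right-continuous on $(0,\infty)$. The graph of $\tau$ lies below its tangents, so for $m>0$ and $v=\tau'_+(m)$ we have
\begin{equation}\label{eq:tangent}
0\leq v\leq r(m)\leq a\qquad\text{and}\qquad\varepsilon(v)=\tau(m)-mv=m\,(r(m)-v).
\end{equation}
\end{itemize}

\section{Wasserstein distance with urban metric via finite graphs}\label{sec:W}

In this section we fix $a\in[0,\infty]$ and a street network $(S,b)$; the function $\tau$ does not enter. The \emph{urban length} of a path is
\[
L(\gamma)=\int_Ib(\gamma)|\dot\gamma|\dd t.
\]
For $x,y\in\Cu$ it suffices to use paths in $\Cu$ in Definition~\ref{def:U}, since $\int_{P(\gamma)}b\dd\Ha\leq\int_{\gamma\cap\Cu}b\dd\Ha+a\Ha(\gamma\setminus\Cu)$. Passing to an arc inside a path and applying \eqref{eq:area}, we find
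\begin{equation}\label{eq:dL}
d(x,y)=\inf_{\gamma\in\Gamma^{xy}}L(\gamma),\qquad\text{where arcs suffice if }x\neq y.
\end{equation}

Let us also check that the integral in the definition of $W_d$ makes sense. Since $\dot\gamma$ is a limit of difference quotients, $L$ is Borel on $\Gamma$ by Tonelli's theorem. By \eqref{eq:dL} each set $\{d<s\}$ is thus a continuous image of a Borel set, hence measurable for the completion of every finite Borel measure \cite[Thm.\,21.10]{Kec95}. No other regularity of $d$ will be needed.

\subsection{Reduction to finitely many commuters}

The function $d$ may be discontinuous, so we cannot discretize a transport plan by moving its mass to a grid. We sample from it instead.

\begin{lem}[Empirical transport plans]\label{lem:sample}
If $W_d(\mu_+,\mu_-)<\infty$, there are measures $\pi_k=\frac1{N_k}\sum_{i=1}^{N_k}\delta_{(x_i^k,y_i^k)}$ on $\Cu\times\Cu$ with marginals $\mu_\pm^k\ws\mu_\pm$ and $\int d\dd\pi_k<W_d(\mu_+,\mu_-)+\frac1k$.
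\end{lem}

\begin{proof}
Fix $k$ and a transport plan $\pi$ with $\int d\dd\pi<W_d(\mu_+,\mu_-)+\frac1k$. Draw $(x_1,y_1),(x_2,y_2),\ldots$ independently from $\pi$. Almost surely the marginals of $\frac1N\sum_{i\leq N}\delta_{(x_i,y_i)}$ converge weakly to $\mu_\pm$, and $\frac1N\sum_{i\leq N}d(x_i,y_i)\to\int d\dd\pi$ by the strong law of large numbers. Take one such realization, and take $N$ so large that the cost bound holds and the marginals are within $\frac1k$ of $\mu_\pm$ in a fixed metric for weak convergence.
\end{proof}

\subsection{Almost shortest routes on a finite street map}

Even two arcs can separate and rejoin infinitely often. We now remove this behaviour at an arbitrarily small price.

\begin{defin}[Street map, route, $\delta$-optimal path]
A \textbf{street map} is a finite set $E$ of arcs, any two of which have only finitely many points in common. A \textbf{route} in $E$ is a constant path or a concatenation of arcs of $E$, each traversed completely in either direction. It is \textbf{simple} if it uses no arc twice. A path $\gamma\in\Gamma^{xy}$ is \textbf{$\delta$-optimal} if $L(\gamma)\leq d(x,y)+\delta<\infty$.
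\end{defin}

Every subpath $\gamma'$ of a $\delta$-optimal path $\gamma\in\Gamma^{xy}$ is $\delta$-optimal, and so is its reversal. Indeed, if $\gamma'$ runs from $p$ to $q$, then \eqref{eq:dL} gives $L(\gamma)-\delta\leq d(x,y)\leq L(\gamma)-L(\gamma')+d(p,q)$.

\begin{lem}[Finite street map]\label{lem:map}
Let $\delta>0$ and $x_i,y_i\in\Cu$ with $d(x_i,y_i)<\infty$ for $i=1,\ldots,N$. There is a street map that contains, for every $i$, a simple $\delta$-optimal route $\rho_i$ from $x_i$ to $y_i$.
\end{lem}

\begin{proof}
We use induction on $N$, for all $\delta$ at once. The case $N=0$ is trivial. Let $E$ be a street map with simple $\frac\delta N$-optimal routes $\rho_1,\ldots,\rho_{N-1}$ for the first $N-1$ pairs, and discard the arcs that none of them uses. If $x_N=y_N$, let $\rho_N$ be constant. Otherwise choose a $\frac\delta N$-optimal arc $\gamma$ from $x_N$ to $y_N$.

We modify a path $\rho$ and a compact set $T\subset I$ on which $\rho=\gamma$, starting from $\rho=\gamma$ and $T=I$. For $i=1,\ldots,N-1$ in turn, consider the compact set $\{u\in T\mid\gamma(u)\in\rho_i\}$. If it has at most one element, do nothing. Otherwise let $s$ and $t$ be its minimum and maximum. Replace $\rho|_{[s,t]}$ by a possibly reversed subpath of $\rho_i$ from $\gamma(s)$ to $\gamma(t)$, and remove $(s,t)$ from $T$.

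In each step the old piece has urban length at least $d(\gamma(s),\gamma(t))$, and the new piece at most $d(\gamma(s),\gamma(t))+\frac\delta N$. Hence the final $\rho$ is $\delta$-optimal. After step $i$ the set $\gamma(T)$ meets $\rho_i$ in at most two points, and later steps only shrink $T$. Hence, for the final $T$, the set
\[
Z=\gamma(T)\cap(\rho_1\cup\ldots\cup\rho_{N-1})
\]
is finite. Since $s,t\in T$, each interval $(s,t)$ either contains a previously removed interval or is disjoint from it. Therefore $\rho$ is a concatenation of subpaths of the old routes with endpoints in $Z$ and of the finitely many disjoint arcs $\gamma(K)$, where $K$ is a non-degenerate component of $T$.

Split the arcs of $E$ at the points of $Z$ and add the arcs $\gamma(K)$, which meet the old arcs only in $Z$. This gives a street map in which $\rho_1,\ldots,\rho_{N-1}$ are simple routes and $\rho$ is a route. Deleting closed loops from $\rho$ does not increase $L(\rho)$ and leaves a simple route $\rho_N$.
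\end{proof}

\subsection{Supplement: the Beckmann formula}\label{sec:Beck}

Nothing in this subsection is used for Theorem~\ref{thm:main}. Almost shortest paths also suffice for \cite[Thm.\,1.3.2]{LSW22a}, once we admit two further classical results.
\begin{itemize}
\item \emph{Smirnov's theorem} \cite{Smi94}, in the form of \cite[Prop.\,1.3]{San13}: for every admissible $\F$ there is a probability measure $\eta$ on $\Gamma$, under which $\gamma(0)$ and $\gamma(1)$ have the laws $\mu_+$ and $\mu_-$, such that $\int\int_If(\gamma)|\dot\gamma|\dd t\dd\eta\leq\int f\dd|\F|$ for all Borel $f\geq0$.
\item The \emph{Jankov--von Neumann theorem} \cite[Thms.\,18.1, 21.10]{Kec95}: if $B$ is a Borel set in a product of two Polish spaces, there is a universally measurable map, defined on the first projection of $B$, whose graph lies in $B$.
\end{itemize}

\begin{thm}[Beckmann formula]
Suppose that $S_\lambda=\{z\in S\mid b(z)\leq\lambda\}$ satisfies $\Ha(S_\lambda)<\infty$ for all $\lambda\in[0,a)$. Then
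\[
W_d(\mu_+,\mu_-)=\inf\Big(\int_Sb|\xi|\dd\Ha+a|\F^\perp|(\Cu)\Big),
\]
with the infimum over all admissible $\F=\xi\Ha\mres S+\F^\perp$ such that $\xi\in L^1(\Ha\mres S;\R^n)$ and $\F^\perp\mres S=0$.
\end{thm}

\begin{proof}
The expression to be minimized equals $\int b\dd|\F|$.

\underline{$W_d\leq\inf$:} Given $\F$, take $\eta$ from Smirnov's theorem. The law of $(\gamma(0),\gamma(1))$ is a transport plan, so $W_d(\mu_+,\mu_-)\leq\int L\dd\eta\leq\int b\dd|\F|$.

\underline{$W_d\geq\inf$:} Let $\pi$ be a transport plan of finite cost, $\delta>0$, and $h$ a Borel function equal to $d$ $\pi$-almost everywhere. If $a>0$, fix $\lambda\in(0,a)$. The Euclidean length of an arc or a constant path satisfies
\begin{equation}\label{eq:len}
\len(\gamma)\leq\Ha(S_\lambda)+L(\gamma)/\lambda.
\end{equation}
Thus the Borel set of all $((x,y),\gamma)$ with $\gamma\in\Gamma^{xy}$, $L(\gamma)<h(x,y)+\delta$ and \eqref{eq:len} has a non-empty section over $\pi$-almost every $(x,y)$. Let $\gamma_{xy}$ be a measurable selection. If $a=0$, let $\gamma_{xy}$ be the straight segment. In both cases $\int\len(\gamma_{xy})\dd\pi<\infty$, so that
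\[
\F(A)=\int\!\!\int_I1_A(\gamma_{xy})\dot\gamma_{xy}\dd t\dd\pi\qquad\text{and}\qquad\nu(A)=\int\!\!\int_I1_A(\gamma_{xy})|\dot\gamma_{xy}|\dd t\dd\pi
\]
are finite measures with $|\F|\leq\nu$. Testing with gradients shows $\dive\F=\mu_+-\mu_-$. By \eqref{eq:area}, $\nu$ vanishes on $\Ha$-null sets. As $\Ha\mres S$ is $\sigma$-finite, the Radon--Nikodym theorem gives $\F\mres S=\xi\Ha\mres S$ with integrable $\xi$. Finally, $\int b\dd|\F|\leq\int L(\gamma_{xy})\dd\pi\leq\int d\dd\pi+\delta$.
\end{proof}

\section{Equivalence of branched transport and urban planning}\label{sec:equiv}

We now carry out the two constructions and then combine them in Section~\ref{sec:proof}. Until then we assume $\tau\not\equiv0$, so that $\tau(1)>0$.

\subsection{Polyhedral mass fluxes from street networks}

On a street map the traffic is constant along each arc, so replacing arcs by chords can only lower the branched transport cost.

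\begin{prop}[Straightening a street map]\label{prop:flux}
Let $(S,b)$ be a street network, $\delta>0$, and $\pi=\frac1N\sum_{i=1}^N\delta_{(x_i,y_i)}$ a measure on $\Cu\times\Cu$ with $\int d\dd\pi<\infty$. There is a polyhedral mass flux $\F$ in $\Cu$ between the marginals of $\pi$ with
\[
\max\big\{J[\F],\,\tau(1)|\F|(\Cu)\big\}\leq\int d\dd\pi+\delta+\int_S\varepsilon(b)\dd\Ha.
\]
\end{prop}

\begin{proof}
Take the street map $E$ and the routes $\rho_i$ from Lemma~\ref{lem:map}, and let $m_e\in[0,1]$ be the fraction of the routes that use $e\in E$. Replace every arc by the segment between its endpoints, and send mass $\frac1N$ along each of the $N$ resulting polygons. This defines a polyhedral mass flux $\F$ in $\Cu$ between the marginals of $\pi$. The segment replacing $e$ has length at most $\Ha(e)$ and carries a net mass of at most $m_e$. Since $\tau(1)m_e\leq\tau(m_e)$, both $J[\F]$ and $\tau(1)|\F|(\Cu)$ are at most $\sum_e\tau(m_e)\Ha(e)$.

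By the definitions of $\varepsilon$ and $a$ we have $\tau(m_e)\leq m_eb+\varepsilon(b)$ on $S$ and $\tau(m_e)\leq m_ea=m_eb$ outside $S$. We integrate this over $e$ and sum. As distinct arcs overlap in $\Ha$-null sets,
\[
\sum_e\tau(m_e)\Ha(e)\leq\sum_em_eL(e)+\sum_e\int_{e\cap S}\varepsilon(b)\dd\Ha\leq\frac1N\sum_{i=1}^NL(\rho_i)+\int_S\varepsilon(b)\dd\Ha.
\]
The claim follows from $L(\rho_i)\leq d(x_i,y_i)+\delta$.
\end{proof}

\subsection{Street networks from polyhedral mass fluxes}

For the opposite direction we follow a randomly chosen particle.

\begin{defin}[Pattern, traffic, energy]
A \textbf{pattern} between probability measures $\sigma_+$ and $\sigma_-$ on $\Cu$ is a random element $\chi$ of $\Gamma$ such that $\chi(0)$ has law $\sigma_+$ and $\chi(1)$ has law $\sigma_-$. Its \textbf{traffic}, \textbf{occupation measure} and \textbf{energy} are
\[
m_\chi(z)=\mathbb P(z\in\chi),\qquad\nu_\chi(A)=\Ex\int_I1_A(\chi(t))\Lip(\chi)\dd t,\qquad\Ec[\chi]=\int r(m_\chi)\dd\nu_\chi.
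\]
\end{defin}

The set $\{(z,\gamma)\mid z\in\gamma\}$ is closed in $\Cu\times C(I;\Cu)$, which provides the measurability needed here and in the applications of Tonelli's theorem below. We use $\Lip(\chi)$ in place of the customary $|\dot\chi(t)|$ because lower semi-continuity of $\Ec$ then reduces to Fatou's lemma. From $r\geq\tau(1)$ we get
\begin{equation}\label{eq:mass}
\Ex\Lip(\chi)=\nu_\chi(\Cu)\leq\Ec[\chi]/\tau(1).
\end{equation}
Moreover, if $\chi_k\to\chi$ uniformly almost surely, then
\begin{equation}\label{eq:usc}
\limsup_km_{\chi_k}(z_k)\leq m_\chi(z)\qquad\text{for every convergent sequence }z_k\to z\text{ in }\Cu.
\end{equation}
Indeed, almost surely $z\notin\chi$ implies $z_k\notin\chi_k$ for all large $k$, so Fatou's lemma gives $\mathbb P(z\notin\chi)\leq\liminf_k\mathbb P(z_k\notin\chi_k)$. The choice $\chi_k=\chi$ shows that $m_\chi$ is upper semi-continuous.

\begin{lem}[Pattern of a polyhedral mass flux]\label{lem:decomp}
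For every polyhedral mass flux $\F$ between $\sigma_+$ and $\sigma_-$ there is a pattern $\chi$ between the pushforwards $P_\#\sigma_+$ and $P_\#\sigma_-$ with $\Ec[\chi]\leq J[\F]$.
\end{lem}

\begin{proof}
We use the path decomposition of flows on finite graphs \cite{FF62}. The divergence condition says that outflow minus inflow equals $\sigma_+-\sigma_-$ at every vertex. By lowering the weights along directed cycles we can arrange that no directed cycle has only positive weights. Start at an atom of $\sigma_+$ and follow edges of positive weight until an atom of $\sigma_-$ is reached, possibly at once. The balance at the vertices ensures that one never gets stuck. Subtract the largest possible common amount from the two atoms and from the weights along this path. This preserves the balance and deletes an atom or an edge, so finitely many repetitions exhaust $\sigma_\pm$.

Choose one of the paths at random, with the subtracted amounts as probabilities. Its endpoints have the laws $\sigma_\pm$. It traverses each edge $e$ at most once, and does so with a probability $w_e\leq m_e$. Let $\chi$ be its composition with $P$, reparameterized to constant speed, so that $\Lip(\chi)=|\dot\chi|$ almost everywhere. The projection of $e$ has length at most $\Ha(e)$, and $m_\chi\geq w_e$ on it. Since $r$ is non-increasing,
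\[
\Ec[\chi]\leq\sum_ew_e\,r(w_e)\Ha(e)=\sum_e\tau(w_e)\Ha(e)\leq J[\F].\qedhere
\]
\end{proof}

\begin{lem}[Limit pattern]\label{lem:compact}
Let $\chi_k$ be patterns between $\sigma_+^k$ and $\sigma_-^k$ with $\sigma_\pm^k\ws\mu_\pm$ and $\liminf_k\Ec[\chi_k]<\infty$. There is a pattern $\chi$ between $\mu_+$ and $\mu_-$ with $\Ec[\chi]\leq\liminf_k\Ec[\chi_k]$.
\end{lem}

\begin{proof}
Pass to a subsequence along which the energies are finite and converge to their limit inferior. By \eqref{eq:mass} and Markov's inequality, $\sup_k\mathbb P(\Lip(\chi_k)>R)\to0$ as $R\to\infty$, so the laws of the $\chi_k$ are tight in $C(I;\Cu)$. The energy depends only on the law. By the theorems of Prokhorov and Skorokhod we may therefore assume that $\chi_k\to\chi$ uniformly almost surely. Then $\chi(0)$ and $\chi(1)$ have the laws $\mu_+$ and $\mu_-$. Also $\Lip(\chi)\leq\liminf_k\Lip(\chi_k)$, which is almost surely finite by Fatou's lemma. Thus $\chi$ is a pattern.

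Apply \eqref{eq:usc} to $z_k=\chi_k(t)$. As $r$ is continuous and non-increasing, almost surely and for all $t\in I$,
\[
r\big(m_\chi(\chi(t))\big)\Lip(\chi)\leq\liminf_k\,r\big(m_{\chi_k}(\chi_k(t))\big)\Lip(\chi_k).
\]
Integrate in $t$, take expectations and use Fatou's lemma.
\end{proof}

It remains to split the energy into a travel cost and a maintenance cost. Where the traffic is $m>0$, each particle pays $r(m)$. We count $\tau'_+(m)$ of this as friction. By \eqref{eq:tangent} the remainder, collected from all passing particles, pays for the street.

\begin{prop}[Street network of a pattern]\label{prop:network}
For every pattern $\chi$ between $\mu_+$ and $\mu_-$ with $\Ec[\chi]<\infty$ there is a street network $(S,b)$ with $\Uc[S,b]\leq\Ec[\chi]$.
\end{prop}

\begin{proof}
Write $m=m_\chi$ and $\nu=\nu_\chi$. The measure $\nu$ is finite by \eqref{eq:mass}. Let $\gamma_1,\gamma_2,\ldots$ be independent copies of $\chi$. A fixed point $z$ with $m(z)>0$ is missed by all of them with probability $\lim_j(1-m(z))^j=0$. By Tonelli's theorem $\nu(\{m>0\}\setminus\bigcup_j\gamma_j)$ has expectation zero. Fix a realization for which it vanishes, and set
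\[
S=\{m>0\}\cap\bigcup_j\gamma_j\qquad\text{and}\qquad b=\tau'_+(m)\ \text{ on }S.
\]
Then $S$ is Borel and countably $1$-rectifiable, and $0\leq b\leq a$ by \eqref{eq:tangent}. If $z_k\to z$ in $S$ and $h>0$, then $m(z_k)\leq m(z)+h$ for large $k$. Hence $\liminf_kb(z_k)\geq\tau'_+(m(z)+h)$, which tends to $b(z)$ as $h\searrow0$. So $b$ is lower semi-continuous on $S$, and $(S,b)$ is a street network.

Let $g=r(m)-b\geq0$ on $S$ and $g=0$ elsewhere. At $\nu$-almost every point outside $S$ we have $m=0$ and thus $b=a=r(m)$. Therefore $b+g=r(m)$ holds $\nu$-almost everywhere in $\Cu$. The law of $(\chi(0),\chi(1))$ is a transport plan, so \eqref{eq:dL} and $|\dot\chi|\leq\Lip(\chi)$ give
\[
W_d(\mu_+,\mu_-)\leq\Ex L(\chi)\leq\int b\dd\nu.
\]
By \eqref{eq:tangent}, Tonelli's theorem for the $\sigma$-finite measure $\Ha\mres S$, and \eqref{eq:area},
\[
\int_S\varepsilon(b)\dd\Ha=\int_Sm\,g\dd\Ha=\Ex\int_\chi g\dd\Ha\leq\int g\dd\nu.
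\]
The sum of these two estimates is $\Uc[S,b]\leq\int r(m)\dd\nu=\Ec[\chi]$.
\end{proof}

\subsection{Proof of the equivalence}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume first that $\tau\not\equiv0$.

\underline{$\inf\Jc\leq\inf\Uc$:} Let $\Uc[S,b]<\infty$. Apply Proposition~\ref{prop:flux} with $\delta=\frac1k$ to the measures $\pi_k$ from Lemma~\ref{lem:sample}. We obtain polyhedral mass fluxes $\F_k$ in $\Cu$ between measures $\mu_\pm^k\ws\mu_\pm$ with
\[
\max\big\{J[\F_k],\,\tau(1)|\F_k|(\Cu)\big\}\leq\Uc[S,b]+\tfrac2k.
\]
The total variations are bounded, so a subsequence converges weakly-$*$ to some $\F$ supported in $\Cu$. The divergence condition passes to the limit. Thus $\F$ is admissible, and $\Jc[\F]\leq\Uc[S,b]$ by Definition~\ref{def:J}.

\underline{$\inf\Jc\geq\inf\Uc$:} Let $c=\Jc[\F]<\infty$. By Definition~\ref{def:J} and the metrizability of weak convergence there are polyhedral mass fluxes $\F_k$ between probability measures $\mu_\pm^k\ws\mu_\pm$ with $J[\F_k]\leq c+\frac1k$. We do not require the $\F_k$ to converge. Since $P_\#\mu_\pm^k\ws\mu_\pm$, Lemmas~\ref{lem:decomp} and~\ref{lem:compact} yield a pattern $\chi$ between $\mu_+$ and $\mu_-$ with $\Ec[\chi]\leq c$. Proposition~\ref{prop:network} then gives a street network with $\Uc[S,b]\leq c$.

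\underline{Existence of minimizers:} If the common value is finite, the preceding paragraph applies equally to $c=\inf\Jc$ and produces an optimal street network. The first part of the proof turns it into an optimal $\F$.

Finally let $\tau\equiv0$. Then $a=0$, and the empty network has cost zero. The first part of the proof, applied to the cost $m\mapsto m$ and the empty network, provides an admissible $\F$ with an approximating sequence as in Definition~\ref{def:J}. For $\tau\equiv0$ this $\F$ has cost zero as well.
\end{proof}

We close by comparing the information obtained here with that in \cite{LSW22a}.

\begin{rem}[Scope of the argument]
The inequality $\inf\Jc\leq\Uc[S,b]$ used only that $S$ and $b$ are Borel. Dropping rectifiability and lower semi-continuity from the urban planning problem therefore does not change its value. On the other hand, our friction coefficient is expressed through the traffic of a limit pattern. In \cite{LSW22a} it is expressed through the $\Ha$-density of a mass flux, and that article also proves that $L$ is lower semi-continuous and that shortest paths exist. These finer statements are not part of Theorem~\ref{thm:main}, and we do not reprove them.
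\end{rem}

\end{document}
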